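# A Short Convergence Proof for the Accelerated Alternating Partial Bregman Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Qu, Cui and Han introduced the accelerated alternating partial Bregman (AAPB) algorithm for ReLU-based matrix decomposition. Their main theorem gives its bounded sequences finite length under the Kurdyka–Łojasiewicz (KŁ) property, and its last step is referred to earlier work. We give a short, self-contained proof. One smooth perturbation of the objective yields the descent inequality, the subgradient bound and the convergence of function values. The KŁ inequality is then applied to the objective itself, and one telescoping sum gives finite length. The printed theorem omits two conditions on which its proof relies, and explicit examples show that it is false if either is dropped. With these conditions we obtain its full conclusion, without semi-algebraicity. One condition is automatic for convex regularizers, and the other is automatic for the ReLU model.

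## 1 Introduction

A sparse non-negative matrix $M$ of high rank can often be approximated by $\max(0,X)$ with $X$ of low rank [2]. Building on the factorized model of [3], Wang, Qu, Cui and Han [1] studied the problem

$$
\min_{U,V,W}\ \tfrac12\|W-UV\|^2+H_1(U)+H_2(V)\quad\text{s.t.}\quad \max(0,W)=M, \tag{1}
$$

where $H_1,H_2$ are regularizers. They treated it as an instance of

$$
\min_{Y,W}\ \Phi(Y,W):=F(Y,W)+G(W)+H(Y). \tag{2}
$$

Their AAPB algorithm alternates an exact minimization in $W$ with an extrapolated Bregman proximal gradient step in $Y$. Their main result [1, Theorem 2] concerns a semi-algebraic $\Phi$ with a KŁ exponent. It states that a bounded sequence of iterates $Z^k=(Y^k,W^k)$ either reaches a critical point in finitely many steps or has finite length.

Results of this kind usually rest on the frameworks of Attouch, Bolte and Svaiter [4] and Bolte, Sabach and Teboulle [5], which were carried over to Bregman steps in [6]. These frameworks require monotone descent, which extrapolation can destroy. The standard remedy is to double the variables. In the Euclidean case one works with $f(x)+c\|x-x'\|^2$ [7], whose KŁ exponent was determined by Li and Pong [8]. In the Bregman case the added term is a Bregman distance [9, 10].

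The closest earlier proof is that of Hien et al. [10, Theorem 4.2], one of two to which [1] refers for its omitted details. It constructs such an auxiliary function and verifies sufficient decrease, a subgradient bound and a continuity condition for it. It then runs the proof of [4, Theorem 2.9], which traps the iterates near a cluster point by induction and sums a recursion between consecutive step lengths. This route differentiates the Bregman distance in both arguments and needs the KŁ property of the auxiliary function. The hypotheses of [1], however, make the kernel neither twice differentiable nor semi-algebraic.

More recent frameworks handle non-monotone sequences under a KŁ assumption on the objective. They use summability conditions on error terms [11, 12], a KŁ calculus rule for an added scalar variable [12], or maxima over windows of iterates [13]. None of these devices is needed for AAPB. Table 1 summarizes the comparison.

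**Table 1.** What the finite-length arguments use.

| Analysis | KŁ inequality applied to | Additional apparatus |
|---|---|---|
| [7, 8] | objective plus a Euclidean term | doubled variables, abstract convergence theorem |
| [9, 10] | objective plus a Bregman term | doubled variables, abstract convergence theorem |
| [11, 12] | objective, or objective plus a scalar term | conditions on error sequences |
| [13] | objective | window maxima, gap condition |
| This paper | objective | one telescoping sum |

**Contribution.**

1. **Proof:** We prove both convergence theorems of [1] from the definitions. The global convergence proof uses no doubled variables, KŁ calculus, trapping induction or step-length recursion. Finite termination needs no separate case.
2. **Statement:** We make explicit two conditions, (S) and (W) below, that the argument of [1] uses tacitly. We show that [1, Theorem 2] is false without either one. Finite length of $\{Y^k\}$ and criticality of all cluster points do not require (W).

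The individual ideas have precedents. The descent inequality is that of [9, 1] and rests on the three-point property of Chen and Teboulle [14]. The balanced weight in the Lyapunov sequence appears in [10], and our subgradient is the one used in [1]. A compactness argument takes the place of the uniformization lemma [5, Lemma 6]. Absorbing a quadratic term into an exponent of at least $1/2$ is the observation behind [8, Theorem 3.6]. Bounding the remaining energy by a power of the current dissipation is Łojasiewicz's classical method; see [15] for evolution equations and [16] for descent methods. What we add is an arrangement of these ideas that makes the apparatus in Table 1 unnecessary.

Section 2 fixes the definitions, and Section 3 describes the algorithm and the perturbation. Section 4 contains the proofs, Section 5 the counterexamples, and Section 6 a summary.

## 2 Preliminaries

All spaces are finite-dimensional and Euclidean. For matrices, $\|\cdot\|$ is the Frobenius norm.

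**Definition 1** ([17] Subdifferentials). Let $f$ be proper and lower semicontinuous, and let $f(x)<\infty$. We write $v\in\hat\partial f(x)$ if
$$f(y)\ge f(x)+\langle v,y-x\rangle+o(\|y-x\|).$$
We write $v\in\partial f(x)$ if there are $x_j\to x$ and $v_j\to v$ with $f(x_j)\to f(x)$ and $v_j\in\hat\partial f(x_j)$. The point $x$ is *critical* if $0\in\partial f(x)$.

For differentiable $E$, the definition immediately gives

$$
x\text{ minimizes }f+E\quad\Longrightarrow\quad-\nabla E(x)\in\hat\partial f(x)\subset\partial f(x). \tag{3}
$$

If $f$ is convex, every $v\in\hat\partial f(x)$ satisfies $f(y)\ge f(x)+\langle v,y-x\rangle$ for all $y$ [17, Proposition 8.12].

**Definition 2** ([18, 8] KŁ exponent). The function $f$ has the *KŁ property with exponent* $\theta\in[0,1)$ at $x^*\in\operatorname{dom}\partial f$ if there are $c,\eta>0$ such that
$$
(f(x)-f(x^*))^\theta\le c\,\operatorname{dist}(0,\partial f(x))
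$$
whenever $\|x-x^*\|<\eta$ and $f(x^*)<f(x)<f(x^*)+\eta$.

### 2.1 Bregman distances

As in the convergence analysis of [1], a kernel $\psi$ is a convex $C^1$ function on the whole space. Its Bregman distance is
$$D_\psi(x,y):=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle.$$
If $\psi$ is $\sigma$-strongly convex, then $D_\psi(x,y)\ge\frac\sigma2\|x-y\|^2$.

**Definition 3** ([6] $L$-smooth adaptability). For a $C^1$ function $f$, the pair $(f,\psi)$ is *$L$-smad* if
$$|f(x)-f(y)-\langle\nabla f(y),x-y\rangle|\le L\,D_\psi(x,y)\quad\text{for all }x,y.$$

## 3 Algorithm

Closed convex constraints on $Y$ and $W$ are included in $H$ and $G$ as indicator functions. The optimality conditions in [1] presuppose the same convention.

> **Algorithm 1** (AAPB [1]). Fix $0<\lambda\le1/L$ and $Y^{-1}=Y^0$. For $k=0,1,\dots$:
>
> 1. Choose $W^{k+1}\in\operatorname{argmin}_W\ F(Y^k,W)+G(W)$.
> 2. Set $\bar Y^k=Y^k+\beta_k(Y^k-Y^{k-1})$, where $\beta_k\in[0,1)$.
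> 3. Choose $Y^{k+1}\in\operatorname{argmin}_Y\ H(Y)+\ell_k(Y)+\frac1\lambda D_\psi(Y,\bar Y^k)$, where
> $$\ell_k(Y):=F(\bar Y^k,W^{k+1})+\langle\nabla_YF(\bar Y^k,W^{k+1}),Y-\bar Y^k\rangle.$$

Our analysis is based on the $C^1$ function

$$
E_k(Y,W):=\ell_k(Y)+\tfrac1\lambda D_\psi(Y,\bar Y^k)-F(Y,W)+F(Y^k,W)-F(Y^k,W^{k+1}).
$$

Up to a constant, $\Phi+E_k$ is the sum of the objectives in steps 1 and 3. One depends only on $W$ and the other only on $Y$. Therefore

$$
Z^{k+1}=(Y^{k+1},W^{k+1})\ \text{ is a global minimizer of }\ \Phi+E_k. \tag{4}
$$

### 3.1 AAPB for the ReLU model

For problem (1), take $Y=(U,V)$, $F=\frac12\|W-UV\|^2$ and $H=H_1(U)+H_2(V)$. Let $G$ be the indicator of the closed convex set $\{W:\max(0,W)=M\}$. Then $W^{k+1}$ is the projection of $U^kV^k$ onto this set. Projections onto closed convex sets are nonexpansive, and $(U,V)\mapsto UV$ is Lipschitz on bounded sets. Hence every bounded sequence of iterates satisfies, for some $\kappa_0>0$,

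$$
\|W^{k+1}-W^k\|\le\kappa_0\|Y^k-Y^{k-1}\|\qquad(k\ge1). \tag{5}
$$

## 4 Convergence analysis

Assumptions 1–3 are those of [1].

**Assumption 1.**

- (i) The kernel $\psi$ is $\sigma$-strongly convex, with $\sigma>0$.
- (ii) $F$ is $C^1$, and $(F(\cdot,W),\psi)$ is $L$-smad for each $W\in\operatorname{dom}G$.
- (iii) $G$ and $H$ are proper and lower semicontinuous.
- (iv) $\inf\Phi>-\infty$.
- (v) $H-\frac\alpha2\|\cdot\|^2$ is convex for some $\alpha\in\mathbb R$.

**Assumption 2.** There are constants $0<\varepsilon<\delta<1$ such that, for all $k$,
$$(1+\lambda L)\,D_\psi(Y^k,\bar Y^k)\le(\delta-\varepsilon)\,D_\psi(Y^{k-1},Y^k).$$

We also need the step-size condition

$$
\lambda\alpha+(1-\delta)\sigma\ge0. \tag{S}
$$

**Remark 1.** Condition (S) holds automatically when $H$ is convex. It is not among the hypotheses of [1], but the proof of [1, Theorem 1] uses it to discard the term $\frac12(\lambda\alpha+(1-\delta)\sigma)\|Y^{k+1}-Y^k\|^2$. In [9] it is enforced by the initialization. Example 1 shows that it cannot be dropped.

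For $k\ge1$ we set
$$
d_k:=D_\psi(Y^{k-1},Y^k),\qquad \Theta_k:=\lambda\Phi(Z^k)+\left(\delta-\tfrac\varepsilon2\right)d_k .
$$
These numbers are finite, because each subproblem minimizes a proper function.

**Theorem 1** (Sublinear convergence of Algorithm 1). *Let Assumptions 1 and 2 and condition (S) hold. Then*

$$
\Theta_k-\Theta_{k+1}\ge\tfrac\varepsilon2\,(d_k+d_{k+1})\qquad(k\ge1). \tag{6}
$$

*Consequently $\sum_k d_k<\infty$ and $\min_{1\le k\le K}d_k=\mathcal O(1/K)$. Moreover, $\Phi(Z^k)$ has a finite limit $\Phi_\infty$, and $\Theta_k\downarrow\lambda\Phi_\infty$.*

*Proof.* Fix $k\ge1$ and put $q(Y):=\lambda(\Phi+E_k)(Y,W^{k+1})$. Up to an affine function, $q-\delta\psi$ equals $\lambda H+(1-\delta)\psi$, which is convex by (S) and Assumption 1(i), (v). Since $Y^{k+1}$ minimizes $q$, (3) shows that $-\delta\nabla\psi(Y^{k+1})$ is a subgradient of $q-\delta\psi$ at $Y^{k+1}$. Evaluated at $Y^k$, the subgradient inequality reads
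$$q(Y^{k+1})+\delta d_{k+1}\le q(Y^k).$$
By the $L$-smad property,

$$
0\le(1-\lambda L)D_\psi(Y,\bar Y^k)\le\lambda E_k(Y,W^{k+1})\le(1+\lambda L)D_\psi(Y,\bar Y^k). \tag{7}
$$

Use the lower bound at $Y^{k+1}$ and the upper bound at $Y^k$, and then the $W$-step and Assumption 2:

$$
\begin{aligned}
\lambda\Phi(Z^{k+1})+\delta d_{k+1}
&\le\lambda\Phi(Y^k,W^{k+1})+(1+\lambda L)D_\psi(Y^k,\bar Y^k)\\
&\le\lambda\Phi(Z^k)+(\delta-\varepsilon)d_k .
\end{aligned} \tag{8}
$$

This is (6). Since $\Theta_k\ge\lambda\inf\Phi$, the sequence $\Theta_k$ decreases to a finite limit, and
$$K\min_{1\le k\le K}d_k\le\sum_{k\ge1}d_k\le\tfrac2\varepsilon(\Theta_1-\lambda\inf\Phi).$$
In particular $d_k\to0$, so $\lambda\Phi(Z^k)$ has the same limit as $\Theta_k$. ∎

Convergence of the whole sequence requires local Lipschitz continuity of the gradients.

**Assumption 3.** $\nabla F$ and $\nabla\psi$ are Lipschitz continuous on bounded sets.

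**Theorem 2** (Global convergence of Algorithm 1). *Let Assumptions 1–3 and condition (S) hold, and let $\{Z^k\}$ be bounded. Suppose that at each critical point, $\Phi$ has the KŁ property with some exponent in $[0,1)$.*

*(i) We have $\sum_k\|Y^{k+1}-Y^k\|<\infty$, and every cluster point of $\{Z^k\}$ is critical.*

*(ii) Suppose also that, for some $\kappa>0$,*

$$
\|W^{k+1}-W^k\|^2\le\kappa\,(\Theta_k-\Theta_{k+1})\qquad(k\ge1), \tag{W}
$$

*which is the case whenever (5) holds. Then*
$$\sum_k\|Z^{k+1}-Z^k\|<\infty,$$
*and $Z^k$ converges to a critical point of $\Phi$.*

*Proof.* Put $e_k:=\sqrt{\Theta_k-\Theta_{k+1}}$, so that $e_k\to0$. The letter $C$ denotes positive constants independent of $k$. By (6) and strong convexity,

$$
\|Y^{k+1}-\bar Y^k\|\le\|Y^{k+1}-Y^k\|+\|Y^k-Y^{k-1}\|\le Ce_k. \tag{9}
$$

Thus (5) implies (W), and (W) gives $\|Z^{k+1}-Z^k\|\le Ce_k$. It remains to show that cluster points are critical and that $\sum_k e_k<\infty$.

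*Step 1: cluster points.* By (3) and (4), $A_k:=-\nabla E_k(Z^{k+1})$ belongs to $\hat\partial\Phi(Z^{k+1})$. Its two components are
$$
\begin{gathered}
\nabla_YF(Z^{k+1})-\nabla_YF(\bar Y^k,W^{k+1})-\tfrac1\lambda\big(\nabla\psi(Y^{k+1})-\nabla\psi(\bar Y^k)\big),\\
\nabla_WF(Z^{k+1})-\nabla_WF(Y^k,W^{k+1}).
\end{gathered}
$$
Hence $\|A_k\|\le Ce_k$, by Assumption 3 and (9).

Let $Z^{k+1}\to Z^*$ along a subsequence. On a closed ball containing the iterates, the gradients $\nabla E_k$ are bounded uniformly in $k$. So (4) gives
$$\Phi(Z^{k+1})\le\Phi(Z^*)+C\|Z^*-Z^{k+1}\|.$$
It follows that $\Phi_\infty\le\Phi(Z^*)$, and lower semicontinuity gives $\Phi(Z^*)=\Phi_\infty$. Since $A_k\to0$, the point $Z^*$ is critical by Definition 1.

*Step 2: the KŁ inequality along the sequence.* Let $g_k:=\max\{\Phi(Z^{k+1})-\Phi_\infty,0\}$, so that $g_k\to0$. We claim that there is an integer $p\ge2$ with

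$$
g_k^{\,1-1/p}\le p\,e_k\qquad\text{for all }k\ge p. \tag{10}
$$

Otherwise, for every $p\ge2$ there is an index $k_p\ge p$ at which the inequality fails. In particular $g_{k_p}>0$. Pass to a subsequence along which $Z^{k_p+1}\to Z^*$. By Step 1, $Z^*$ is critical and $\Phi(Z^*)=\Phi_\infty$. Let $\theta$ and $c$ be as in Definition 2 at $Z^*$. For large $p$ in the subsequence,
$$g_{k_p}^{\,1-1/p}\le g_{k_p}^{\,\theta}\le c\,\|A_{k_p}\|\le p\,e_{k_p},$$
which is a contradiction.

*Step 3: telescoping.* Put $\tau:=1-1/p\in[\frac12,1)$ and $R_k:=\Theta_k-\lambda\Phi_\infty\ge0$. For $k\ge p$, (6) and (10) give
$$
R_k=e_k^2+R_{k+1}\le e_k^2+\delta d_{k+1}+\lambda g_k\le C\big(e_k^2+e_k^{1/\tau}\big).
$$
Since $e_k$ is bounded and $1/\tau\le2$, we obtain $R_k^\tau\le Ce_k$. If $R_k>0$, concavity of $t\mapsto t^{1-\tau}$ yields
$$
R_k^{1-\tau}-R_{k+1}^{1-\tau}\ \ge\ (1-\tau)\,\frac{e_k^2}{R_k^{\tau}}\ \ge\ \frac{1-\tau}{C}\,e_k .
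$$
If $R_k=0$, both outer expressions vanish. Summing over $k\ge p$ proves $\sum_k e_k<\infty$. ∎

**Remark 2.** Condition (W) is sufficient decrease in the $W$-block. The framework invoked in [1] requires sufficient decrease in every block, but [1] establishes it only for $Y$. It would be enough to assume (W) for the Lyapunov sequence of [1]. That sequence is $\Theta_k+\frac\varepsilon2d_k$ up to a constant, and by (6) its decrement is at most $2(\Theta_k-\Theta_{k+1})$. Example 2 shows that (W) cannot be dropped.

**Remark 3** (No extrapolation). If $\beta_k\equiv0$ and $\lambda L<1$, then Assumption 1(v) and (S) are unnecessary. Indeed, $q(Y^{k+1})\le q(Y^k)$ and (7) give (8) with $\delta=\varepsilon=1-\lambda L$ and with $d_k$ redefined as $D_\psi(Y^k,Y^{k-1})$. Everything after (8) is unchanged. This covers $\ell_0$ constraints on the factors.

**Remark 4** (Varying kernels). Iteration $k$ may use its own kernel $\psi_k$, provided $(F(\cdot,W^{k+1}),\psi_k)$ is $L$-smad and the constants in Assumptions 1 and 3 are uniform in $k$. Set $d_{k+1}:=D_{\psi_k}(Y^k,Y^{k+1})$ and, as in [10], read Assumption 2 as
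$$(1+\lambda L)D_{\psi_k}(Y^k,\bar Y^k)\le(\delta-\varepsilon)d_k\qquad(k\ge1).$$
Both proofs then apply without change.

This includes the kernel $\psi_k(Y)=\frac34\|Y\|^4+\frac12\|W^{k+1}\|\,\|Y\|^2$ used in [1] for problem (1) with $M\ne0$. In a unit direction $(P,Q)$, the second derivative of $F(\cdot,W^{k+1})$ is
$$\|PV+UQ\|^2+2\langle UV-W^{k+1},PQ\rangle.$$
Its absolute value is at most $\frac32\|Y\|^2+\|W^{k+1}\|$, while the second derivative of $\psi_k$ is at least $3\|Y\|^2+\|W^{k+1}\|$. Since $\|W^{k+1}\|\ge\|M\|$, we may take $L=1$ and $\sigma=\|M\|$. The local Lipschitz constants are uniform along a bounded sequence, and (W) follows from (5).

## 5 Counterexamples

In both examples $\psi=\frac12\|\cdot\|^2$, $G=0$, $\delta=\frac34$ and $\varepsilon=\frac14$. Assumptions 1–3 hold, and $\Phi$ is semi-algebraic. Moreover $0\le\Phi\le\|\nabla\Phi\|^2$, so $\Phi$ has KŁ exponent $\frac12$ everywhere. The iterates are bounded, none is critical, and their length is infinite. Each example therefore contradicts [1, Theorem 2] as printed.

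### 5.1 The step-size condition

**Example 1.** Let $Y=(x,y)\in\mathbb R^2$ and $W\in\mathbb R$, and take
$$F=\tfrac12x^2+\tfrac14y^2+\tfrac12W^2,\qquad H=-\tfrac12x^2,\qquad L=\lambda=1,\qquad\beta_k\equiv0.$$
Then $\Phi=\frac14y^2+\frac12W^2$. Here $\alpha=-1$ and $\sigma=1$, so (S) fails.

The $W$-step always returns $0$. The objective of the $Y$-step is independent of $x$ and is minimized at $y=y^k/2$. Hence
$$Y^k=\big((-1)^k,\,2^{-k}\big),\qquad W^k=0$$
is a run of Algorithm 1. No iterate is critical, since $y^k\ne0$, and every step has length at least $2$. The sequence $\Theta_k$ decreases and $W^k$ is constant, so (W) holds. Since $d_k\ge2$, the summability asserted in Theorem 1 also fails.

### 5.2 The condition on the $W$-block

In the next example $H$ is convex, $\lambda<1/L$, and every subproblem encountered has a unique closed-form solution.

**Example 2.** Let $Y,W\in\mathbb R$, and take
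$$F=Y^2-\frac{W}{1+W^2}\,Y|Y|,\qquad H=4Y^2,\qquad L=3,\qquad\lambda=\tfrac14 .$$
The derivative $\nabla_YF=2Y-\frac{2W}{1+W^2}|Y|$ is $3$-Lipschitz in $Y$, and (S) holds with $\alpha=0$. We have $\Phi=aY^2$ and $\nabla_Y\Phi=2aY$, where
$$a=5-\frac{W}{1+W^2}\operatorname{sign}Y\ge\tfrac92.$$
Thus $0\le\Phi\le\|\nabla\Phi\|^2$, and every critical point has $Y=0$.

Let $\beta_k=0$ for even $k$ and $\beta_k=\frac12$ for odd $k$. Assumption 2 holds because $(1+\lambda L)\beta_k^2\le\frac7{16}<\delta-\varepsilon$. For $Y^k\ne0$ the updates are
$$W^{k+1}=\operatorname{sign}Y^k,\qquad Y^{k+1}=\tfrac1{12}\big(2\bar Y^k+W^{k+1}|\bar Y^k|\big).$$
Starting from $Y^0=1$, we find successively
$$Y^{2j+1}=\tfrac14Y^{2j},\qquad\bar Y^{2j+1}=-\tfrac18Y^{2j},\qquad Y^{2j+2}=-\tfrac1{96}Y^{2j}.$$
So $Y^k$ never vanishes, and $W^{2j+1}=W^{2j+2}=(-1)^j$. The sequence $\{Y^k\}$ has finite length, as Theorem 2(i) requires, but $\{Z^k\}$ does not converge.

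## 6 Conclusion

Each AAPB iterate globally minimizes a smooth perturbation of the objective, and this fact supplies every estimate on the algorithm that the analysis needs. The KŁ inequality of the objective then bounds the remaining Lyapunov decrease by a power of the current decrease, so finite length follows by telescoping. This proves the global convergence theorem of [1] under the two conditions its original argument relies on, neither of which can be omitted. For the ReLU model with convex regularizers, both hold automatically.
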